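\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\GSA}{\mathrm{GSA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Surface Area of Convex Semialgebraic Sets\\ with Applications to Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian inputs, an intersection of $M$ halfspaces in $\R^n$ can be learned agnostically in time $n^{O(\log M)}$, because Nazarov's theorem bounds its Gaussian surface area by $O(\sqrt{\log M})$. For curved constraints, even ellipsoids, the known bounds on the surface area are linear in $M$ or polynomial in $n$. We show that the logarithmic dependence survives curvature. Every convex set described by $M$ polynomial inequalities of degree at most $d$ has Gaussian surface area at most $4d\sqrt{\log(2M)}$. The bound does not depend on the dimension, or on the ranks, eccentricities and relative positions of the constraints. It has the optimal order for each fixed $d$, and it fails without convexity. As a result, intersections of $M$ ellipsoids or second order cone constraints can be learned agnostically to constant excess error in time $n^{O(\log M)}$, where the previous bound was $n^{O(\min\{M^2,\sqrt n\})}$. This matches the statistical query lower bound up to a factor $\log\log M$ in the exponent. We also obtain an anti-concentration inequality for the maximum of arbitrarily correlated chi variables that is free of their degrees of freedom.
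\end{abstract}

\section{Introduction}

Many classifiers accept a point when it passes every test on a long list. Learning such a classifier from noisy labels is believed to be hard in general, but much can be done when the inputs are Gaussian. Klivans, O'Donnell and Servedio \cite{KOS} showed that sets of Gaussian surface area at most $A$ can be learned to any constant excess error in time $n^{O(A^2)}$, with no assumption on the labels. By a theorem of Nazarov \cite{Nazarov,KOS}, an intersection of $M$ halfspaces has surface area at most $\sqrt{2\log M}+2$. So a list of polynomially many \emph{linear} tests can be learned in quasi-polynomial time.

In many settings the tests are convex but curved:
\begin{enumerate}
\item The feasible region of a convex quadratically constrained program is an intersection of ellipsoids, possibly degenerate.
\item A linear test that must hold for all weight vectors in an ellipsoid of uncertainty is a second order cone constraint.
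\item Simultaneous $\chi^2$ tests on overlapping groups of features accept on an intersection of cylinders.
\item In a mixture of Gaussians, if one component has a covariance dominated by all the others, then its Bayes decision region is cut out by convex quadratic inequalities.
\end{enumerate}
For $M=n$ tests of these kinds, the existing surface area bounds give running time $n^{O(\sqrt n)}$, which is no better than for an arbitrary convex set. The question we settle is whether the dependence on the number of constraints remains logarithmic when they are curved. It does, for constraints of every degree, as long as the set they define is convex.

\subsection{Prior Work}

Ball \cite{Ball} proved that a convex set in $\R^n$ has Gaussian surface area at most $4n^{1/4}$, and Nazarov \cite{Nazarov} showed that this order is attained. The connection with learning is due to \cite{KOS} and uses the regression algorithm of \cite{KKMS}. Its dependence on the accuracy was recently improved in \cite{PSW}. For intersections of halfspaces the resulting running time is nearly optimal among statistical query algorithms \cite{DKPZ,HSSV}.

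A single curved constraint is well understood. Euclidean balls have bounded surface area \cite{KOS}, and Kane \cite{Kane} proved the sharp bound $d/\sqrt{2\pi}$ for one polynomial inequality of degree $d$. Summing over the constraints and comparing with Ball's theorem gives
\begin{equation}\label{eq:old}
\min\left\{\frac{Md}{\sqrt{2\pi}},\ 4n^{1/4}\right\}
\end{equation}
for a convex set with $M$ constraints. We know of no earlier bound of smaller order for any $d\ge2$. Approximation by polytopes does not help, since a single ball can require $2^{\Omega(\sqrt n)}$ halfspaces for small constant error in Gaussian measure \cite{DNS}.

Nazarov's bound is also an ingredient of invariance principles for polytopes \cite{HKM}, high dimensional central limit theorems \cite{CCK} and proper agnostic learners \cite{TV}. Arunachalam and Yao \cite{AY} raised the question of extending it to spectrahedra, and pointed out that the known proof relies on the boundary having finitely many normal directions. Their own bounds concern positive spectrahedra, which are monotone sets. Our theorem gives the extension for all systems of second order cone constraints, and for all systems of linear matrix inequalities with small blocks.

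Our proof uses several earlier ideas. Charging a piece of the boundary to the Gaussian mass of its outward normal rays is Nazarov's method \cite{Nazarov}. Restricting a polynomial to a random circle and counting roots is Kane's \cite{Kane}, and we do the same on random spheres of every dimension. The averaging over these spheres is a computation of the kind behind Taylor's Gaussian kinematic formula \cite{Taylor}. Bounds on curvature integrals by integral geometry and B\'ezout's theorem appear in work on tubes around real varieties \cite{BCL,Lotz}, and Lemma \ref{lem:curv} is a dimension free Gaussian counterpart of them. Those papers bound the volume of a tube from above. We need a bound from \emph{below}, which we get from convexity by evaluating the tube formula at complex radii.

\subsection{Our contributions}

The main step is a local inequality. Take any smooth piece of the boundary of a convex set that lies on a hypersurface of degree $d$. Let $m$ be the probability that a Gaussian point falls outside the set and has its nearest point in this piece. We prove that the piece has Gaussian surface area at most
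\[
4d\,m\sqrt{\log(2/m)}.
\]
The other constraints do not appear in this inequality. The probabilities $m$ of disjoint pieces sum to at most one however the constraints intersect, and so the global bound follows by concavity.

Our results are the following.
\begin{enumerate}
\item A convex set described by $M$ polynomial inequalities of degree at most $d$ has surface area at most $4d\sqrt{\log(2M)}$ (Theorem \ref{thm:main}). The individual inequalities need not be convex, and any Boolean combination of them is allowed.
\item These sets can be learned agnostically with excess error $\epsilon$ in time $n^{O(d^2\log(2M)\log(1/\epsilon)/\epsilon^2)}$ (Theorem \ref{thm:learn}).
\item The maximum of $M$ arbitrarily correlated chi variables has density at most $8\sqrt{\log(2M)}$, whatever their degrees of freedom (Theorem \ref{thm:anti}).
\item The surface area can be as large as $c\sqrt{d\log(2M)}$ (Proposition \ref{prop:lower}). Thus the order in $M$ is determined for each fixed degree. A gap of $\sqrt d$ remains in the dependence on the degree.
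\end{enumerate}

Section \ref{sec:setup} defines the class of sets and collects the preliminaries. Section \ref{sec:main} proves the surface area bound. Sections \ref{sec:learn} and \ref{sec:anti} apply it to learning and to anti-concentration, and Section \ref{sec:lower} gives lower bounds. We close with a discussion in Section \ref{sec:conc}. The proofs of three lemmas are in the appendices.

\section{Convex Sets with Algebraic Boundary}
\label{sec:setup}

This section splits the boundary of a convex semialgebraic set into smooth pieces and computes the Gaussian mass that lies over each piece. It then recalls how surface area controls learning.

\subsection{Notations}

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The standard Gaussian measure on $\R^n$ is $\gamma$ and its density is $\varphi$. We write $\Ha^k$ for $k$ dimensional Hausdorff measure, $\Sph^k$ for the unit sphere of $\R^{k+1}$, and
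\[
s_k=\Ha^k(\Sph^k)=\frac{2\pi^{(k+1)/2}}{\Gamma((k+1)/2)}.
\]
The Gaussian surface measure is $\sigma(F)=\int_F\varphi\dd\Ha^{n-1}$. For a convex set $K$ with nonempty interior, the \emph{Gaussian surface area} is
\[
\GSA(K)=\sigma(\partial K).
\]
For such sets this agrees with the definition by the Gaussian measure of thin neighborhoods that is used in learning theory \cite{KOS,DNS}.

\begin{definition}
For integers $M,d\ge1$, the class $\K_n(M,d)$ consists of the closed convex sets $K\subset\R^n$ with nonempty interior for which there are nonzero polynomials $p_1,\dots,p_M$ of degree at most $d$ with
\[
\partial K\subset\bigcup_{i=1}^M\{x:p_i(x)=0\}.
\]
\end{definition}

Suppose that membership in a convex set is a Boolean function of the signs of $p_1,\dots,p_M$, where we may discard polynomials that vanish identically. Membership is locally constant wherever no $p_i$ vanishes. So the closure of the set lies in $\K_n(M,d)$, unless the set has empty interior and hence Gaussian measure zero.

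For a polynomial $p$, let
\[
Z(p)=\{x:p(x)=0,\ \nabla p(x)\ne0\}.
\]
This is a smooth hypersurface. Given a unit normal field $\nu$ on it, let $L_x$ be the derivative of $\nu$ at $x$. It is a symmetric operator on the tangent space $\nu(x)^\perp$, and its eigenvalues $\kappa_1(x),\dots,\kappa_{n-1}(x)$ are the principal curvatures. When $\nu=\nabla p/\|\nabla p\|$, the quadratic form of $L_x$ is the restriction of $\nabla^2p(x)/\|\nabla p(x)\|$ to the tangent space. Put $h(x)=\ip{x}{\nu(x)}$, and for $z\in\mathbb{C}$ and $R>0$ define
\begin{equation}\label{eq:J}
J_x(z)=e^{-zh(x)}\prod_{l=1}^{n-1}\bigl(1+z\kappa_l(x)\bigr),
\qquad
Q_R(x)=\max_{|z|=R}|J_x(z)|.
\end{equation}
Reversing $\nu$ replaces $J_x(z)$ by $J_x(-z)$, so $Q_R$ does not depend on the orientation. Since $J_x(0)=1$, the maximum principle gives $Q_R\ge1$.

\subsection{Patches and Normal Regions}

Let $K$ be a closed convex set with nonempty interior.

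\begin{definition}
A Borel set $F\subset\partial K$ is a \emph{patch of degree $d$} if there is a polynomial $p$ of degree at most $d$ such that $\partial K$ coincides with $Z(p)$ in a neighborhood of every point of $F$. With $\nu$ the outward unit normal of $K$, the \emph{normal region} of $F$ and its \emph{mass} are
\[
\N(F)=\{x+t\nu(x):x\in F,\ t>0\},\qquad m(F)=\gamma(\N(F)).
\]
\end{definition}

On a patch we always use the outward normal. Convexity then gives $\kappa_l\ge0$ for all $l$.

\begin{lemma}\label{lem:patches}
Suppose that $\partial K$ lies in the union of the zero sets of nonzero polynomials $p_1,\dots,p_M$ with $\deg p_i\le d_i$. Then there are disjoint patches $F_1,\dots,F_M$ of degrees $d_1,\dots,d_M$ that cover $\partial K$ up to a set of $\sigma$ measure zero.
\end{lemma}

The proof is in Appendix \ref{app:patches}. The next lemma is the classical tube formula, written for the Gaussian measure.

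\begin{lemma}\label{lem:tube}
Disjoint patches have disjoint normal regions, and these regions lie outside $K$. For every patch $F$,
\[
m(F)=\int_F\int_0^\infty J_x(t)\,e^{-t^2/2}\dd t\dd\sigma(x).
\]
\end{lemma}

\begin{proof}
The unique nearest point of $K$ to $x+t\nu(x)$ is $x$, at distance $t$. This proves the first claim, and it shows that the map $(x,t)\mapsto x+t\nu(x)$ is injective. The Jacobian of this map is $\prod_l(1+t\kappa_l(x))>0$. Also $\varphi(x+t\nu(x))=\varphi(x)e^{-th(x)-t^2/2}$. The formula follows by a change of variables.
\end{proof}

\subsection{Surface Area and Agnostic Learning}

Let $f_K$ equal $1$ on $K$ and $-1$ elsewhere. In agnostic learning we receive independent samples of a pair $(x,y)\in\R^n\times\{\pm1\}$, with no assumption on the law of $y$ given $x$. For a class $\K$ of sets, let $\OPT=\inf_{K\in\K}\Prob[f_K(x)\ne y]$. The goal is a hypothesis with error at most $\OPT+\epsilon$. We use two published results, in which $n\ge2$ and $0<\epsilon<1/2$.

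\begin{proposition}[\cite{PSW}, Theorem 1.1]\label{prop:psw}
If $\GSA(K)\le A$ with $A\ge1$, then there is a polynomial $q$ of degree $O(A^2\log(1/\epsilon)/\epsilon^2)$ with $\int|f_K-q|\dd\gamma\le\epsilon$.
\end{proposition}

\begin{proposition}[\cite{KKMS}, Theorem 5, in the $L^1$ form used in \cite{PSW}]\label{prop:kkms}
Suppose that for every $K\in\K$ there is a polynomial $q$ of degree at most $D$ with $\E|f_K(x)-q(x)|\le\epsilon$. Then $L^1$ polynomial regression of degree $D$ uses $\mathrm{poly}(n^D,1/\epsilon)$ samples and time, and with probability at least $9/10$ it returns a hypothesis with error at most $\OPT+O(\epsilon)$.
\end{proposition}

It therefore remains to bound the surface area.

\section{Gaussian Surface Area of Convex Semialgebraic Sets}
\label{sec:main}

Let $\psi(m)=m\sqrt{\log(2/m)}$ for $0<m\le1$, and $\psi(0)=0$. With $\ell=\log(2/m)>1/2$ we have $\psi'(m)=\sqrt\ell-1/(2\sqrt\ell)$. This is positive and decreases with $m$, so $\psi$ is increasing and concave on $[0,1]$.

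\begin{theorem}\label{thm:main}
Every patch $F$ of degree $d$ on a closed convex set with nonempty interior satisfies
\begin{equation}\label{eq:local}
\sigma(F)\le4d\,\psi(m(F)).
\end{equation}
Consequently, for all $n,M,d\ge1$ and all $K\in\K_n(M,d)$,
\begin{equation}\label{eq:global}
\GSA(K)\le4d\sqrt{\log(2M)}.
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first uses the degree and does not use convexity.

\begin{lemma}\label{lem:curv}
For every polynomial $p$ on $\R^n$ of degree at most $d$ and every $R>0$,
\[
\int_{Z(p)}Q_R\dd\sigma\le d\left(dR+\frac1{\sqrt{2\pi}}\right)e^{d^2R^2/2}.
\]
\end{lemma}

We prove this in Appendix \ref{app:curv}. The second lemma uses convexity and does not use the degree.

\begin{lemma}\label{lem:cube}
If all principal curvatures at $x$ are nonnegative, then
\[
J_x(t)\ge Q_R(x)^{-2t/R}\qquad\text{for }0\le t\le R.
\]
\end{lemma}

Its proof is in Appendix \ref{app:cube}.

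\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Intuition}: By Lemma \ref{lem:tube}, a patch can have much more area than mass only if $J_x(t)$ decays quickly in $t$. On a flat facet the rate of decay is $h$, and a facet with large $h$ is far from the origin and has little area. On a curved patch this reasoning fails. The sphere of radius $\sqrt n$ has $h=\sqrt n$ and area of constant order, and there the curvature factors in \eqref{eq:J} almost cancel the exponential. So we keep the two factors together. By Lemma \ref{lem:cube}, fast decay of $J_x$ along the positive axis forces fast growth elsewhere in the complex plane. By Lemma \ref{lem:curv}, such growth occurs only on a set of very small area.

We turn to the proof of \eqref{eq:local}. Write $A=\sigma(F)$ and $m=m(F)$. The area $A$ is finite by Lemma \ref{lem:curv}, because $Q_R\ge1$. We may assume $A>0$, and then $m>0$ by Lemma \ref{lem:tube}. Set
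\[
a=\sqrt{2\log(2/m)}>1,\qquad R=\frac ad,\qquad \beta=\frac{2a^2}{R}+\frac R2\le\frac52\,ad.
\]
We will show that $A\le\frac83adm$. This suffices, since $\frac83am=\frac{8\sqrt2}{3}\psi(m)\le4\psi(m)$.

If $A<2adm$ there is nothing to prove. Otherwise Lemma \ref{lem:curv} and the identity $e^{a^2/2}=2/m$ give
\begin{equation}\label{eq:avg}
\frac1A\int_FQ_R\dd\sigma\le\frac{2ad\,e^{a^2/2}}{A}\le\frac{e^{a^2/2}}{m}\le e^{a^2}.
\end{equation}
Hence
\begin{align*}
m&\stackrel{(i)}{\ge}\int_0^Re^{-Rt/2}\int_FQ_R^{-2t/R}\dd\sigma\dd t\\
&\stackrel{(ii)}{\ge}A\int_0^Re^{-Rt/2}\left(\frac1A\int_FQ_R\dd\sigma\right)^{-2t/R}\dd t\\
&\stackrel{(iii)}{\ge}A\int_0^Re^{-\beta t}\dd t\\
&\stackrel{(iv)}{\ge}\frac{15}{16}\cdot\frac A\beta .
\end{align*}
Step (i) uses Lemmas \ref{lem:tube} and \ref{lem:cube} and the bound $t^2\le Rt$ on $[0,R]$. Step (ii) is Jensen's inequality for the convex function $y\mapsto y^{-2t/R}$. Step (iii) is \eqref{eq:avg}. Step (iv) holds because $\beta R\ge2a^2\ge4\log2$. It follows that $A\le\frac{16}{15}\beta m\le\frac83adm$, which proves \eqref{eq:local}.

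Now let $K\in\K_n(M,d)$, and take the patches $F_1,\dots,F_M$ of Lemma \ref{lem:patches}. Their masses $m_i$ sum to at most $1$ by Lemma \ref{lem:tube}. Since $\psi$ is concave and increasing,
\[
\GSA(K)=\sum_{i=1}^M\sigma(F_i)\le4d\sum_{i=1}^M\psi(m_i)\le4dM\,\psi(1/M)=4d\sqrt{\log(2M)}.\qedhere
\]
\end{proof}

\subsection{Remarks}

\begin{enumerate}
\item Up to constants, the case $d=1$ of \eqref{eq:global} is Nazarov's theorem, and the case $M=1$ is Kane's theorem for convex sets.

\item The masses in fact sum to at most $\delta=1-\gamma(K)$. So when $\delta>0$ the same proof gives
\[
\GSA(K)\le4d\,\delta\sqrt{\log(2M/\delta)}.
\]

\item The degrees may differ. For $0<b\le1$ we have $\psi(m)\le(m+b)\sqrt{\log(2/b)}$, as one sees by treating $m\ge b$ and $m<b$ separately. Using $b=1/(i(i+1))$ for the $i$th patch gives
\[
\GSA(K)\le8\max_{i\le M}\,d_i\sqrt{\log(2i(i+1))}\qquad\text{when }\deg p_i\le d_i.
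\]
So a few constraints of high degree, listed first, do not multiply the cost of many constraints of low degree.
\end{enumerate}

\subsection{Ellipsoids, Cones and Matrix Inequalities}

\begin{corollary}\label{cor:examples}
Let $K\subset\R^n$ have nonempty interior.
\begin{enumerate}
\item If $K$ is defined by $M$ convex quadratic inequalities, then $\GSA(K)\le8\sqrt{\log(2M)}$.
\item If $K$ is defined by $M$ constraints $\|B_ix+b_i\|\le\ip{c_i}{x}+e_i$, with matrices $B_i$ of any sizes, then $\GSA(K)\le8\sqrt{\log(4M)}$.
\item If $K$ is defined by $M$ linear matrix inequalities of size at most $k\times k$, then $\GSA(K)\le4k\sqrt{\log(2Mk)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
All three sets are convex, and the first claim is the case $d=2$ of Theorem \ref{thm:main}. A cone constraint is the conjunction of one quadratic and one linear inequality. A symmetric $k\times k$ matrix is positive semidefinite exactly when the $k$ elementary symmetric functions of its eigenvalues are nonnegative, and these are polynomials of degree at most $k$ in its entries.
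\end{proof}

\section{Agnostic Learning}
\label{sec:learn}

\begin{theorem}\label{thm:learn}
Let $n\ge2$ and $0<\epsilon<1/2$. Suppose that $x$ has a nondegenerate Gaussian law on $\R^n$, whose mean and covariance need not be known. Then $L^1$ polynomial regression of degree
\[
D=O\!\left(\frac{d^2\log(2M)\log(1/\epsilon)}{\epsilon^2}\right)
\]
learns $\K_n(M,d)$ to error $\OPT+\epsilon$ with probability at least $9/10$, using $n^{O(D)}$ samples and time.
\end{theorem}

\begin{proof}
Write $x=Tg$, where $T$ is an invertible affine map and $g$ has law $\gamma$. If $K\in\K_n(M,d)$, then $T^{-1}K\in\K_n(M,d)$. By Theorem \ref{thm:main} and Proposition \ref{prop:psw}, some polynomial $q$ of degree at most $D$ satisfies $\E|f_{T^{-1}K}(g)-q(g)|\le\epsilon$. The polynomial $q\circ T^{-1}$ has the same degree, and it approximates $f_K$ with the same error under the law of $x$. Apply Proposition \ref{prop:kkms} and rescale $\epsilon$ by a constant.
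\end{proof}

\subsection{Remark: Comparison with halfspaces}

Fix $d$ and $\epsilon$, and let $M\ge2$. The bound \eqref{eq:old} gives running time $n^{O(\min\{M^2,\sqrt n\})}$, while Theorem \ref{thm:learn} gives $n^{O(\log M)}$. For $M=n$ the running time drops from $n^{O(\sqrt n)}$ to $n^{O(\log n)}$.

Statistical query algorithms cannot do much better. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis \cite{HSSV} consider such algorithms for agnostically learning intersections of $M\le\exp(O(n^{0.245}))$ halfspaces under $\gamma$ to constant excess error. They show that any of them makes $2^{n^{\Omega(1)}}$ queries or a query of tolerance $n^{-\Omega(\log M/\log\log M)}$. A halfspace is a limit of Euclidean balls in $L^1(\gamma)$, so $\OPT$ for intersections of $M$ balls is at most $\OPT$ for intersections of $M$ halfspaces. The lower bound therefore applies to balls, to ellipsoids and to every class $\K_n(M,d)$.

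\section{Maxima of Correlated Chi Variables}
\label{sec:anti}

In high dimensional statistics, Nazarov's theorem is used as an anti-concentration inequality for the maximum of correlated Gaussian scalars \cite[Lemma A.1]{CCK}. One can apply it to Euclidean norms of Gaussian vectors by discretizing each sphere, but the resulting bound grows with the dimensions of the vectors. Theorem \ref{thm:main} removes this dependence.

We use the following form of the coarea formula. Let $f:\R^n\to\R$ be convex and let $g$ have law $\gamma$. For $t>\inf f$, the set $K_t=\{f\le t\}$ is closed and convex, has nonempty interior, and has boundary $\{f=t\}$. So for every interval $I$,
\begin{equation}\label{eq:coarea}
\E\bigl[\|\nabla f(g)\|\,\mathbf 1\{f(g)\in I\}\bigr]=\int_{I\cap(\inf f,\infty)}\GSA(K_t)\dd t.
\end{equation}

\begin{theorem}\label{thm:anti}
Let $X_1,\dots,X_M$ be jointly Gaussian vectors, with arbitrary dimensions, means and cross covariances. Suppose that the covariance matrix of each $X_i$ has all eigenvalues at least $\lambda^2$, where $\lambda>0$. Then for all real $r_1,\dots,r_M$ and every interval $I$ of length $\epsilon$,
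\[
\Prob\Bigl[\max_{i\le M}\bigl(\|X_i\|-r_i\bigr)\in I\Bigr]\le\frac{8\epsilon}{\lambda}\sqrt{\log(2M)}.
\]
\end{theorem}

\begin{proof}
Write $X_i=B_ig+b_i$ with $g$ standard Gaussian, and let $f(x)=\max_i(\|B_ix+b_i\|-r_i)$. Outside a null set, the gradient of $\|B_ix+b_i\|$ is $B_i^Tv$ for a unit vector $v$. Its norm is at least $\lambda$, because $B_iB_i^T$ is the covariance of $X_i$. Almost everywhere $\nabla f$ equals one of these gradients, so $\|\nabla f\|\ge\lambda$. For $t>\inf f$, the boundary of $K_t$ lies in the zero sets of the $M$ nonzero quadratics $\|B_ix+b_i\|^2-(t+r_i)^2$. Thus $\GSA(K_t)\le8\sqrt{\log(2M)}$, and \eqref{eq:coarea} completes the proof.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\begin{proposition}\label{prop:lower}
There is a constant $c>0$ such that for all $M,d\ge1$ there are a dimension $n$ and a set $K\in\K_n(M,d)$ with
\[
\GSA(K)\ge c\sqrt{d\log(2M)}.
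\]
The set can be taken to be an intersection of $M$ sublevel sets of convex polynomials.
\end{proposition}

\begin{proof}
The maximum of $M$ independent standard Gaussians, centered and multiplied by $\sqrt{2\log M}$, converges in law. So there is a constant $C$ such that for every $M$, some interval $I$ of length $C/\sqrt{\log(2M)}$ contains this maximum with probability at least $3/4$. For $d=1$, apply \eqref{eq:coarea} to $f(x)=\max_{i\le M}x_i$. For odd $d\ge3$ we may use degree $d-1$. So assume that $d$ is even.

Let $n=Mr$, index the coordinates as $x_{il}$ with $i\le M$ and $l\le r$, and let $\zeta$ be a standard Gaussian scalar. Define the convex functions
\[
f_i(x)=\frac{\sum_{l=1}^r\bigl(x_{il}^d-\E\zeta^d\bigr)}{\sqrt{r\,\mathrm{Var}(\zeta^d)}},\qquad f=\max_{i\le M}f_i.
\]
As $r\to\infty$, the variables $f_i(g)$ converge jointly in law to independent standard Gaussians. By the law of large numbers, $\|\nabla f_i(g)\|^2$ converges in probability to
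\[
\frac{d^2\,\E\zeta^{2d-2}}{\mathrm{Var}(\zeta^d)}\ge\frac{d^2\,\E\zeta^{2d-2}}{\E\zeta^{2d}}=\frac{d^2}{2d-1}>\frac d2.
\]
For large $r$, with probability at least $1/2$ we therefore have both $f(g)\in I$ and $\|\nabla f(g)\|\ge\sqrt{d/2}$. By \eqref{eq:coarea}, some $t>\inf f$ satisfies $\GSA(K_t)\ge\sqrt{d\log(2M)}/(\sqrt8\,C)$.
\end{proof}

Convexity cannot be dropped from Theorem \ref{thm:main}, even for intersections of quadratic inequalities. Choose $0<a_1<b_1<\dots<a_M<b_M<1$. The set
\[
\{x:(x_1-a_i)(x_1-b_i)\ge0\text{ for all }i\le M\}
\]
is bounded by $2M$ hyperplanes within distance $1$ of the origin. Its boundary has $\sigma$ measure at least $2M/\sqrt{2\pi e}$. In particular, Corollary \ref{cor:examples} cannot be obtained merely by viewing quadratic constraints as halfspaces in the features $(x,xx^T)$.

\section{Conclusions and Discussion}
\label{sec:conc}

For each fixed degree, the largest Gaussian surface area of a convex set with $M$ polynomial constraints, taken over all dimensions, has order $\sqrt{\log(2M)}$. Intersections of ellipsoids and of second order cone constraints thus obey the same bound as polytopes up to a constant, and the same algorithm learns them agnostically with an exponent of the same order. Other results that take a surface area bound as input, such as those on estimation from truncated samples \cite{KTZ}, can be used with these classes as well.

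We have not determined the dependence on the degree, which lies between $\sqrt d$ and $d$. Lemma \ref{lem:curv} holds for all hypersurfaces, and as $R\to0$ it reduces to Kane's sharp bound. An improvement would presumably have to use convexity in the counting step. Our bound also says nothing new about a single large linear matrix inequality, where the degree is the only parameter.

\section{Appendices}

\subsection{Proof of Lemma \ref{lem:patches}}
\label{app:patches}

\begin{proof}
Replace each $p_i$ by the product of its distinct irreducible factors. This keeps its zero set and does not raise its degree. Let $p$ be the product of the distinct irreducible factors of $p_1\cdots p_M$. Then every $p_i$ divides $p$, and $\partial K\subset\{p=0\}$.

A point where both $p$ and $\nabla p$ vanish is either a common zero of two different factors, or a common zero of one factor and a nonzero partial derivative of that factor. In both cases the two polynomials are coprime. So these points form an algebraic set of dimension at most $n-2$, which has $\sigma$ measure zero. It remains to cover $\partial K\cap Z(p)$.

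Let $x\in\partial K\cap Z(p)$. By the implicit function theorem, $x$ has a neighborhood $U$ on which $\nabla p\ne0$ and for which $U\cap\{p>0\}$ and $U\cap\{p<0\}$ are connected. Neither of these two sets meets $\partial K$, so each lies in the interior of $K$ or in the complement of $K$. Both the interior and the complement are open, and both accumulate at $x$, because $K$ is closed and convex with nonempty interior. As $\{p=0\}$ is nowhere dense, one of the two sets lies in the interior and the other in the complement. Every point of $Z(p)\cap U$ is a limit of both sets. Hence $\partial K\cap U=Z(p)\cap U$.

Let $i$ be the first index with $p_i(x)=0$, and write $p=p_iq$. Then $0\ne\nabla p(x)=q(x)\nabla p_i(x)$. So $q(x)\ne0$ and $\nabla p_i(x)\ne0$, and $Z(p)$ coincides with $Z(p_i)$ near $x$. Placing $x$ in $F_i$ defines disjoint Borel sets with the required properties.
\end{proof}

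\subsection{Proof of Lemma \ref{lem:curv}}
\label{app:curv}

Besides the coarea formula \cite{Federer} and the parametric transversality theorem \cite{GP}, we use two classical facts.
\begin{itemize}
\item \emph{B\'ezout's inequality} \cite[Section 11.5]{BCR}. A system of $k$ real polynomial equations in $k$ unknowns, of degrees at most $d_1,\dots,d_k$, has at most $d_1\cdots d_k$ solutions at which its Jacobian matrix is invertible.
\item \emph{Crofton's formula on the sphere} \cite{Howard}. If $B$ is a Borel subset of a smooth hypersurface of $\Sph^{j+1}$, and $E$ is a uniformly random two dimensional subspace of $\R^{j+2}$, then $\Ha^j(B)=\frac{s_j}2\,\E\,\#(B\cap E)$.
\end{itemize}

\begin{proof}
Let $Z=Z(p)$ and $\nu=\nabla p/\|\nabla p\|$. Expand $J_x(z)=\sum_{j\ge0}c_j(x)z^j/j!$. We will prove that for every $j\ge0$,
\begin{equation}\label{eq:coef}
\int_Z|c_j|\dd\sigma\le\frac{d^{\,j+1}}{\sqrt{2\pi}}\;2^{j/2}\,\Gamma\!\left(1+\frac j2\right).
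\end{equation}
This implies the lemma. Indeed, $Q_R\le\sum_j|c_j|R^j/j!$, and $2^{j/2}\Gamma(1+j/2)=\int_0^\infty\rho^{j+1}e^{-\rho^2/2}\dd\rho$. With $a=dR$, summing \eqref{eq:coef} gives
\[
\int_ZQ_R\dd\sigma\le\frac d{\sqrt{2\pi}}\int_0^\infty\rho\,e^{a\rho-\rho^2/2}\dd\rho
=\frac d{\sqrt{2\pi}}\left(1+a\int_0^\infty e^{a\rho-\rho^2/2}\dd\rho\right)
\le d\left(\frac1{\sqrt{2\pi}}+a\right)e^{a^2/2}.
\]

To prove \eqref{eq:coef}, we pull $Z$ back to the sphere $\Sph=\Sph^{j+1}$ by a Gaussian matrix. We bound the total curvature of the pullback for every matrix, and then compute its expectation. When $j=0$, determinants of empty matrices are equal to $1$.

\medskip\noindent\emph{Step 1: the pullback and its curvature.}
Fix $G\in\R^{n\times(j+2)}$. For $u\in\R^{j+2}$ define
\[
P(u)=p(Gu),\qquad P_1(u)=\ip{u}{\nabla P(u)}-d\,P(u),\qquad \xi(u)=\nabla P(u)-P_1(u)\,u.
\]
By Euler's identity the terms of degree $d$ cancel in $P_1$. So the entries of $\xi$ are polynomials of degree at most $d$. At points of $\Sph$ where $P=0$, the vector $\xi$ is the projection of $\nabla P$ onto $u^\perp$. Therefore
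\[
Y_G=\{u\in\Sph:P(u)=0,\ \xi(u)\ne0\}
\]
is a smooth manifold of dimension $j$, possibly empty. Its unit normal in $\Sph$ is $\eta=\xi/\|\xi\|$, and its tangent space at $u$ is $T_u=\{u,\eta(u)\}^\perp$. Differentiating $\|\eta\|^2=1$ and $\ip\eta u=0$ along $Y_G$ shows that the derivative $D\eta$ maps $T_u$ into itself. For $v,v'\in T_u$,
\begin{equation}\label{eq:deta}
\ip{D\eta\,v}{v'}=\frac{\ip{\nabla^2P(u)\,v}{v'}-P_1(u)\ip v{v'}}{\|\xi(u)\|}.
\end{equation}

Let $u\in Y_G$ and $x=Gu$. Since $\nabla P(u)=G^T\nabla p(x)$ is nonzero, we have $x\in Z$. For any pair $(G,u)$ with $u\in\Sph$ and $x=Gu\in Z$, let $w$ be the projection of $G^T\nu(x)$ onto $u^\perp$. Then
\[
\xi(u)=\|\nabla p(x)\|\,w,\qquad P_1(u)=\|\nabla p(x)\|\,h(x).
\]
So $Y_G=\{u\in\Sph:Gu\in Z,\ w\ne0\}$. Let the columns of $V$ be an orthonormal basis of $T_u=\{u,w\}^\perp$, and put $W=GV$. The columns of $W$ lie in $\nu(x)^\perp$, because $G^T\nu(x)$ lies in the span of $u$ and $w$. As $\nabla^2P(u)=G^T\nabla^2p(x)G$, equation \eqref{eq:deta} gives
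\begin{equation}\label{eq:det}
\det D\eta=\|w\|^{-j}\det\bigl(W^TL_xW-h(x)I_j\bigr).
\end{equation}

\medskip\noindent\emph{Step 2: a bound for every $G$.}
We claim that
\begin{equation}\label{eq:total}
\int_{Y_G}|\det D\eta|\dd\Ha^j\le s_j\,d^{\,j+1}.
\end{equation}
Where $\det D\eta\ne0$, the map $\eta:Y_G\to\Sph$ is an immersion. Split this part of $Y_G$ into countably many Borel pieces, each inside an open set on which $\eta$ is an embedding. Changing variables and applying Crofton's formula on each piece gives
\[
\int_{Y_G}|\det D\eta|\dd\Ha^j\le\frac{s_j}2\,\E\,\#\{u\in Y_G:\eta(u)\in E\}.
\]
The orthogonal group acts transitively on $\Sph$. By parametric transversality, $\eta$ is therefore transversal to the circle $E\cap\Sph$ for almost every $E$. Fix such an $E$, and let $e_1,\dots,e_j$ be a basis of $E^\perp$. Every point that we count solves the system
\[
\|u\|^2=1,\qquad P(u)=0,\qquad\ip{e_k}{\xi(u)}=0\quad(k=1,\dots,j).
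\]
This system has $j+2$ equations in $j+2$ unknowns, of degrees at most $2,d,\dots,d$.

Its Jacobian matrix is invertible at each counted point. To see this, let $v$ be in the kernel. The first two equations give $v\in T_u$. Since $\xi=\|\xi\|\eta$ and $\eta(u)\in E$, the remaining equations give $D\eta\,v\in E$. So $D\eta\,v$ is tangent to the circle $E\cap\Sph$ at $\eta(u)$. By transversality, $D\eta(T_u)$ and this tangent line span a space of dimension $j+1$. As $\dim T_u=j$, the map $D\eta$ is injective on $T_u$ and its image meets the line only at $0$. Hence $v=0$. B\'ezout's inequality now bounds the count by $2d^{\,j+1}$, which proves \eqref{eq:total}.

\medskip\noindent\emph{Step 3: the average over $G$.}
Consider the set $\mathcal I=\{(G,u):Gu\in Z\}$ in $\R^{n\times(j+2)}\times\Sph$. It is an open part of the zero set of $f(G,u)=p(Gu)$. On it, the gradients of $f$ along the two factors are $\nabla_Gf=\nabla p(Gu)\,u^T\ne0$ and $\nabla_uf=\xi$. So $\mathcal I$ is a smooth hypersurface, and $\|\nabla_uf\|=\|w\|\,\|\nabla_Gf\|$. The projections of $\mathcal I$ onto the first and second factor have Jacobians $\|\nabla_uf\|/\|\nabla f\|$ and $\|\nabla_Gf\|/\|\nabla f\|$ respectively. Let $\Phi$ be a nonnegative Borel function on $\mathcal I$ that vanishes where $w=0$. The coarea formula for the two projections gives
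\begin{equation}\label{eq:fubini}
\int\!\!\int_{Y_G}\Phi\dd\Ha^j(u)\dd G=\int_\Sph\int_{\{G:\,Gu\in Z\}}\Phi\,\|w\|\dd\Ha^{n(j+2)-1}(G)\dd\Ha^{j+1}(u).
\end{equation}
Where $w\ne0$, we take $\Phi$ to be $|\det D\eta|$ times the standard Gaussian density of $G$.

For fixed $u$, the map $G\mapsto(x,G')$ with $x=Gu$ and $G'=G|_{u^\perp}$ is a linear isometry. It sends $\{G:Gu\in Z\}$ onto $Z\times\R^{n\times(j+1)}$, and it factors the Gaussian density. So the inner integral on the right of \eqref{eq:fubini} is an integral over $x\in Z$ against $\sigma$ of an expectation over a standard Gaussian matrix $G'$.

For fixed $x$, the vector $w=G'^T\nu(x)$ is standard Gaussian in $u^\perp$, which has dimension $j+1$. It is independent of $\Pi G'$, where $\Pi$ is the orthogonal projection onto $\nu(x)^\perp$. We have $W=\Pi G'V$, and $V$ can be chosen as a measurable function of $w$. Hence $W$ is independent of $w$, and its $j$ columns are independent standard Gaussian vectors in $\nu(x)^\perp$. Combining \eqref{eq:det}, \eqref{eq:total} and \eqref{eq:fubini},
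\[
s_{j+1}\;\E\|w\|^{1-j}\int_Z\E\bigl|\det\bigl(W^TL_xW-h(x)I_j\bigr)\bigr|\dd\sigma(x)\le s_j\,d^{\,j+1}.
\]
In dimension $j+1$ we have $\E\|w\|^{1-j}=2^{(1-j)/2}/\Gamma(\frac{j+1}2)$. Also $s_j/s_{j+1}=\Gamma(1+\frac j2)/(\sqrt\pi\,\Gamma(\frac{j+1}2))$. Therefore
\begin{equation}\label{eq:absdet}
\int_Z\E\bigl|\det\bigl(W^TL_xW-h(x)I_j\bigr)\bigr|\dd\sigma(x)\le\frac{d^{\,j+1}}{\sqrt{2\pi}}\;2^{j/2}\,\Gamma\!\left(1+\frac j2\right).
\end{equation}

\medskip\noindent\emph{Step 4: the expected determinant.}
Write $W$ in an orthonormal eigenbasis of $L_x$. For a set $S$ of $k$ columns, the Cauchy--Binet formula expresses the corresponding principal minor of $W^TL_xW$ as
\[
\sum_{|T|=k}\det(W_{T,S})^2\prod_{l\in T}\kappa_l,
\]
where $T$ ranges over sets of rows. A $k\times k$ standard Gaussian matrix has expected squared determinant $k!$. So the minor has expectation $k!\,\mathsf e_k(\kappa)$, where $\mathsf e_k$ is the $k$th elementary symmetric function. Expanding in principal minors,
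\[
\E\det\bigl(W^TL_xW-hI_j\bigr)=\sum_{k=0}^j\binom jk\,k!\,\mathsf e_k(\kappa)\,(-h)^{j-k}.
\]
By the Leibniz rule, the right side is the $j$th derivative at $0$ of $e^{-zh}\prod_l(1+z\kappa_l)$, which is $c_j(x)$. So $|c_j(x)|$ is at most the integrand in \eqref{eq:absdet}, and \eqref{eq:coef} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cube}}
\label{app:cube}

\begin{proof}
Let $\omega=e^{2\pi i/3}$. Then $1+\omega+\omega^2=0$, and $(1+y)(1+\omega y)(1+\omega^2y)=1+y^3$ for every $y$. So the exponential factors cancel in the product
\[
J_x(R)\,J_x(\omega R)\,J_x(\omega^2R)=\prod_{l=1}^{n-1}\bigl(1+R^3\kappa_l^3\bigr),
\]
and the right side is at least $1$ because $\kappa_l\ge0$. The second and third factors on the left have modulus at most $Q_R(x)$, and $J_x(R)>0$. Hence $J_x(R)\ge Q_R(x)^{-2}$.

The function $\log J_x(t)=-th+\sum_l\log(1+t\kappa_l)$ is concave on $[0,\infty)$ and vanishes at $0$. For $0\le t\le R$ it follows that $J_x(t)\ge J_x(R)^{t/R}\ge Q_R(x)^{-2t/R}$.
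\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AY} S.~Arunachalam and P.~Yao. Positive spectrahedra: invariance principles and pseudorandom generators. In \emph{STOC}, 2022. arXiv:2101.08141.

\bibitem{Ball} K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete \& Computational Geometry}, 10:411--420, 1993.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BCL} P.~B\"urgisser, F.~Cucker, and M.~Lotz. The probability that a slightly perturbed numerical analysis problem is difficult. \emph{Mathematics of Computation}, 77:1559--1583, 2008.

\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability}, 45:2309--2352, 2017.

\bibitem{DNS} A.~De, S.~Nadimpalli, and R.~A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. In \emph{FOCS}, 2024. arXiv:2311.08575.

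\bibitem{DKPZ} I.~Diakonikolas, D.~M. Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021.

\bibitem{Federer} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{GP} V.~Guillemin and A.~Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{HKM} P.~Harsha, A.~Klivans, and R.~Meka. An invariance principle for polytopes. \emph{Journal of the ACM}, 59(6), 2012.

\bibitem{Howard} R.~Howard. The kinematic formula in Riemannian homogeneous spaces. \emph{Memoirs of the American Mathematical Society}, 106(509), 1993.

\bibitem{HSSV} D.~Hsu, C.~Sanford, R.~A. Servedio, and E.~V. Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. In \emph{COLT}, 2022. arXiv:2202.05096.

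\bibitem{KKMS} A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37:1777--1805, 2008.

\bibitem{Kane} D.~M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Computational Complexity}, 20:389--412, 2011.

\bibitem{KOS} A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

\bibitem{KTZ} V.~Kontonis, C.~Tzamos, and M.~Zampetakis. Efficient truncated statistics with unknown truncation. In \emph{FOCS}, 2019.

\bibitem{Lotz} M.~Lotz. On the volume of tubular neighborhoods of real algebraic varieties. \emph{Proceedings of the American Mathematical Society}, 143:1875--1889, 2015.

\bibitem{Nazarov} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807, pages 169--187. Springer, 2003.

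\bibitem{PSW} L.~Pesenti, L.~Slot, and M.~Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

\bibitem{Taylor} J.~E. Taylor. A Gaussian kinematic formula. \emph{Annals of Probability}, 34:122--158, 2006.

\bibitem{TV} S.~Tikhonov and A.~Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

\end{thebibliography}
}

\end{document}
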